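# NON-NEGATIVE SUPER-RESOLUTION ON AN INTERVAL TAKES $\Theta(k\log k)$ SAMPLES FOR THE WORST ANALYTIC WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many noisy samples of a blurred $k$-sparse non-negative measure force every non-negative measure that fits them to be close to the true one. Fix an integrable window with non-zero integral that is bounded and analytic in a strip. On an interval, we show that $O(k\log k)$ suitably placed samples suffice for all source configurations at once, with no Chebyshev property and no separation. The errors in local mass are linear in the noise, with an explicit constant. The logarithm is necessary: for some window arbitrarily close to the Gaussian and infinitely many $k$, every set of $ck\log k$ samples has an at least doubly exponential stability constant. In dimension $d$, $O((k\log k)^d)$ samples suffice. If the window has non-negative Fourier transform they can be taken on a uniform grid, and for such grids this order is optimal in the worst case.

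***Index Terms***— Super-resolution, non-negative measures, feasibility programs, analytic windows, sample complexity.

## 1. PROBLEM SETUP

An imaging device blurs a collection of point sources and records finitely many values of the result. When the translates of its window form a Chebyshev system, as for the Gaussian, $2k+1$ exact values identify $k$ sources among all non-negative measures. Most windows do not have this property. This paper determines what its absence can cost.

Let $I=[-\frac12,\frac12]^d$, let $T=\{t_i\}_{i=1}^k\subset I$, and let
$$x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i>0. \tag{1}$$
For a window $\phi:\mathbb R^d\to\mathbb R$ and a width $0<\sigma\le1$, write $\phi_\sigma(t)=\phi(t/\sigma)$. The data at the sample locations $S=\{s_j\}_{j=1}^m\subset\mathbb R^d$ are
$$y_j=\int_I\phi_\sigma(t-s_j)\,x(\mathrm dt)+e_j,\qquad \|e\|_2\le\delta. \tag{2}$$
As in Eftekhari et al. [1], we examine all finite measures $z$ on $I$ that solve
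$$\text{find } z\ge0\ \text{ subject to }\ \sum_{j=1}^m\Big|y_j-\int_I\phi_\sigma(t-s_j)\,z(\mathrm dt)\Big|^2\le\delta^2. \tag{3}$$

### 1.1. Comparison with other techniques

The main theorem of [1], proved in [2], treats the Gaussian window with $d=1$. It needs separated sources and a pair of samples close to each of them. Its bound on the mass within $\epsilon$ of a source contains a term $\epsilon\|\hat x\|_{TV}/\sigma^2$, which does not vanish with the noise. The extensions to other windows in [1, 2] rest on Chebyshev systems, as do the noiseless results [3, 4]. The multivariate results [5, 6] use about $(2k+1)^d$ samples and require a product of Chebyshev systems. Windows that do not factorize are posed as an open problem in [6].

Other work allows more general windows but restricts the sources or assumes a certificate. Separation is required in [7], a bound on the local density of sources in [8], and non-degeneracy of a dual certificate in [9, 10]. We know of no earlier sample count valid for all analytic windows without separation, nor of a superlinear lower bound.

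Our upper bounds pass through moments. Polynomial majorants were used to compare a sparse measure with an arbitrary one by Wu and Yang [11]. Zhang and Volgushev [12, Lemma 2.1] showed that the first $2k$ moment differences control the higher ones, and Lemma 6(a) is a version of that fact. Choosing nodes by maximizing a determinant is the classical device of Fekete and Auerbach.

## 2. STABILITY FOR ANALYTIC WINDOWS

We place conditions on the window only.

**Conditions 1. (Analytic window conditions)**

1. Non-zero mass: $\phi\in L^1(\mathbb R^d)$ and $\int\phi\ne0$.
2. Analyticity: $\phi$ has a bounded holomorphic extension to a tube $\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta|<\rho\}$.

We call such a window *entire* if it extends holomorphically to $\mathbb C^d$ with $|\phi(t+iv)|\le K\exp(K|v|^b)$ for some $K,b\ge1$. Gaussians and band-limited windows are examples. In Sections 2–4, $c$ and $C$ denote positive constants that depend only on $\phi$ and $d$ and may change from line to line.

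**Definition 1. (Separation product)** For $0<\epsilon\le1$, let $T_\epsilon$ be the union of the open balls $T_{i,\epsilon}$ of radius $\epsilon$ about the $t_i$, let $T_\epsilon^C=I\setminus T_\epsilon$, and put
$$\Pi_\epsilon(T)=\min_{i}\prod_{j=1}^k\max(\epsilon,|t_i-t_j|)^2 .$$

Every configuration has $\Pi_\epsilon(T)\ge\epsilon^{2k}$, so the bounds below do not degenerate when sources collide.

**Theorem 2. (Stability of Program (3) for analytic $\phi$)** *Let $\phi$ satisfy Conditions 1, let $k\ge1$ and $0<\sigma\le1$, and put $\Lambda=k\log(2k/\sigma)$. There is a set $S\subset\mathbb R^d$ of*
$$m\le(C\Lambda/\sigma)^d$$
*samples with the following property. For every $x$ as in (1), every solution $\hat x$ of Program (3), every $\epsilon\in(0,1]$ and every union $U$ of connected components of $T_\epsilon$,*
$$\Big|\hat x(U)-\sum_{t_i\in U}a_i\Big|\le F\delta, \tag{4}$$
$$\hat x(T_\epsilon^C)\le F\delta, \tag{5}$$
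*where $F=\Gamma/\Pi_\epsilon(T)$ and $\Gamma=C^k\sigma^{-2d}(1+k\sigma)^{2k}$. Moreover:*

*(i) If $\phi$ is entire, one can take $m\le(C_\sigma k)^d$, where $C_\sigma$ also depends on $\sigma$.*

*(ii) There is $L_0=L_0(\phi,k,\sigma)$ such that (4) and (5) hold for every finite $S$ that comes within $c\sigma/\Lambda$ of each point of $[-L_0,L_0]^d$. For the Gaussian, $L_0=\frac12+C\sigma\sqrt\Lambda$ suffices.*

Taking $\delta=0$ and $\epsilon\to0$ shows that $x$ is the only solution for exact data.

To compare with [1, Theorem 2], let $d=1$, let the sources be at least $\Delta>\sigma$ apart, and let $\epsilon\le\Delta/2$. Then (4) reads $|\hat x(T_{i,\epsilon})-a_i|\le F\delta$, with no term in $\epsilon\|\hat x\|_{TV}$. Since $k\sigma\le2$ and $\Pi_\epsilon(T)\ge\epsilon^2(ck\Delta)^{2k-2}$, we have
$$F\le\frac{C}{\epsilon^2\sigma^2}\Big(\frac{C}{k^2\sigma^2}\Big)^{k-1}.$$
The base of the corresponding exponential in [1] is of order $\sigma^{-6}$. The two sampling hypotheses are not nested. The result in [1] allows as few as $2k+2$ samples placed with knowledge of $T$. Ours are placed without that knowledge and may lie outside $I$.

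For fixed $\sigma$ and $d=1$, the constant $F$ cannot in general be improved by more than a factor $C^k$.

**Proposition 3. (Sharpness of $F$)** *Let $d=1$, let $\phi$ satisfy Conditions 1 and be band-limited, and let $T\subset\operatorname{int}(I)$. Suppose that either $k\ge2$ and the sources are at least $2\epsilon$ apart, or $\operatorname{diam}T\le\epsilon\le\frac14$. If some set of $m$ samples gives (5) for all amplitudes and noise levels, then*
$$F\ge\frac{(ck\sigma)^{2k}}{\sqrt m\;\Pi_\epsilon(T)}.$$

## 3. SAMPLE COUNTS FOR STANDARD AND WORST-CASE WINDOW FUNCTIONS

In this section the width is absorbed into $\phi$, so $\sigma=1$. When the Fourier transform $\hat\phi$ is non-negative, ordinary pixels inside $I$ are enough.

**Theorem 4. (Stability on a uniform grid)** *Let $\phi$ satisfy Conditions 1 with $\hat\phi\ge0$, and let $S$ be the uniform grid on $I$ with $n$ points per axis, endpoints included. If $n\ge Ck\log 2k$, then (4) and (5) hold with $\Gamma=(2k)^{Ck}$. If $\phi$ is entire, $n\ge Ck$ suffices. If $\hat\phi(\omega)\ge ce^{-C|\omega|}$, then $n\ge Ck$ suffices and one can take $\Gamma=C^k$.*

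Thus $O(k)$ pixels per axis suffice for positive combinations of centred Gaussians with arbitrary covariances, and for the planar Airy pattern $(J_1(|t|)/|t|)^2$, all of which are entire. They also suffice for the Moffat windows $(1+|t|^2)^{-a}$ with $a>d/2$, whose transforms are positive multiples of $|\omega|^{a-d/2}K_{a-d/2}(|\omega|)$.

In general, however, the logarithm is needed.

**Theorem 5. (Necessity of $k\log k$ samples)** *Let $d=1$. There are an absolute constant $c>0$, an even window $\phi$ satisfying Conditions 1 with $\phi>0$ and $\hat\phi>0$, and infinitely many $k$ for which the following holds.*

*For every $S\subset\mathbb R$ with $|S|\le ck\log k$, there is a $k$-sparse $x\ge0$ such that Program (3), with the exact samples of $x$ and $\delta=\exp(-e^k)$, has a solution with*
$$\hat x(T_{1/4}^C)\ge1 .$$
*If $S\subset[-e^k,e^k]$, this holds with $\delta=0$, so uniqueness fails. The window can be taken arbitrarily close to $e^{-t^2}$, both in $L^1$ and uniformly on $|\operatorname{Im}\zeta|\le\frac14$.*

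For this window and $\epsilon=\frac14$, Theorem 2 gives $F\le(Ck)^{2k}$ with $Ck\log k$ samples, whereas any $ck\log k$ samples force $F\ge\exp(e^k)$.

In dimension $d$, multiply this window by Gaussians in the other coordinates and put the measures on the first axis. Uniqueness then fails on every Cartesian grid in $I$ with at most $ck\log k$ points per axis. So the general count in Theorem 4 is sharp for every $d$. For $d\ge2$ we do not claim that $(k\log k)^d$ is optimal among non-Cartesian sample sets.

## 4. PROOFS OF THE STABILITY BOUNDS

Throughout, $h$ is a finite signed measure on $I$ that is non-negative off $T$. Put
$$M(h)=\max_{|\alpha|\le2k}\Big|\int t^\alpha\,\mathrm dh\Big|,\qquad f_h(s)=\int\phi_\sigma(t-s)\,h(\mathrm dt),\qquad P_T(t)=\prod_{i=1}^k|t-t_i|^2 .$$
For $h=\hat x-x$ we have $\sum_jf_h(s_j)^2\le4\delta^2$. We write $[g]_n=\max_{|\alpha|\le n}\sup_I|\partial^\alpha g|/\alpha!$, and $\|p\|$ for the sum of the absolute values of the coefficients of a polynomial $p$.

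### 4.1. Moments

**Lemma 6.** *(a) For smooth $g$, $|\int g\,\mathrm dh|\le C^k[g]_{2k}M(h)$.*

*(b) For $\epsilon$ and $U$ as in Theorem 2, both $h(T_\epsilon^C)$ and $|h(U)|$ are at most $C^kM(h)/\Pi_\epsilon(T)$.*

*Proof.* Suppose that $\deg p\le 2k$, $\|p\|\le K$ and $|g-p|\le KP_T$ on $I$. Since $P_T$ vanishes on $T$, we have $\int P_T\,\mathrm d|h|=\int P_T\,\mathrm dh\le C^kM(h)$. Hence
$$\Big|\int g\,\mathrm dh\Big|\le C^kK\,M(h). \tag{6}$$

We obtain such polynomials from the Newton form of Kergin interpolation [13]. For nodes $u_1,\dots,u_n\in I$, possibly repeated, it states that
$$g(t)=\sum_{l=0}^{n-1}\int_{[u_1,\dots,u_{l+1}]}D^lg\,(t-u_1,\dots,t-u_l)+\int_{[u_1,\dots,u_n,t]}D^ng\,(t-u_1,\dots,t-u_n).$$
Here $\int_{[v_0,\dots,v_l]}$ integrates over the base points $\sum\lambda_iv_i$, with $\lambda$ in the standard simplex of volume $1/l!$. The sum is a polynomial $p$ of degree less than $n$, and
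$$\|p\|\le C^n[g]_n,\qquad |g(t)-p(t)|\le C^n[g]_n\prod_{j=1}^n|t-u_j|. \tag{7}$$
Using each source twice as a node and applying (6) proves (a).

For (b), let $t\in T_\epsilon^C$ have nearest source $t_i$. Then $|t-t_j|\ge\max(\epsilon,|t_i-t_j|/2)$ for all $j$, so $P_T(t)\ge4^{-k}\Pi_\epsilon(T)$. This bounds $h(T^C_\epsilon)$.

Next, partition $T_{\epsilon/2}$ into sets $V_i$ according to the nearest source. Rescale a fixed smooth probability density to the ball of radius $\epsilon/(8k)$, and let $\chi_i$ be the convolution of $1_{V_i}$ with $2k$ copies of it. Then $\chi_i$ is supported within $3\epsilon/4$ of $t_i$. Putting at most one derivative on each copy gives
$$\epsilon^{|\alpha|}|\partial^\alpha\chi_i|/\alpha!\le(Ck)^{|\alpha|}/\alpha!\le C^k\qquad(|\alpha|\le2k).$$
The function $1_U-\sum_{t_i\in U}\chi_i$ is bounded by $1$ and vanishes on $T_{\epsilon/4}$. Since $\Pi_{\epsilon/4}\ge16^{-k}\Pi_\epsilon$, its integral is controlled by the bound just proved. It remains to bound each $\int\chi_i\,\mathrm dh$.

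Factor $P_T=P_{\rm near}P_{\rm far}$, where the $r$ near sources are those with $|t_j-t_i|<2\epsilon$. For a far source $t_j$ and $t\in\operatorname{supp}\chi_i$, we have $|t-t_j|\ge|t_i-t_j|/2\ge\epsilon$. So for complex $\zeta$ with $|\zeta-t|\le\epsilon/4$,
$$|(\zeta-t_j)\cdot(\zeta-t_j)|\ge\tfrac7{16}|t-t_j|^2 .$$
Cauchy's estimates for $1/P_{\rm far}$ and Leibniz's rule now give
$$[\chi_i/P_{\rm far}]_{2r}\le C^k\epsilon^{-2r}\prod_{j\ \rm far}|t_i-t_j|^{-2}\le C^k/\Pi_\epsilon(T).$$
Apply (7) to $\chi_i/P_{\rm far}$ with each near source used twice, and multiply by $P_{\rm far}$. Then (6) applies to $\chi_i$ with $K=C^k/\Pi_\epsilon(T)$. ∎

By part (b), both stability theorems reduce to bounding $M(h)$ by the samples. We first bound it by the whole image.

**Lemma 7.** *$M(h)\le\Gamma_0\|f_h\|_{L^\infty(\mathbb R^d)}$, where $\Gamma_0=C^k\sigma^{-d}(1+k\sigma)^{2k}$.*

*Proof.* For $0<\theta\le1$ and $|\alpha|\le2k$, put
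$$W(t)=\prod_{l=1}^d\Big(\frac{\sin\theta t^{(l)}}{\theta t^{(l)}}\Big)^{2k+2},\qquad g_\alpha=t^\alpha W,$$
where $t^{(l)}$ are the coordinates of $t$. The spectrum of $g_\alpha$ lies in the centred cube of half-side $(2k+2)\theta$. Also $\|g_\alpha\|_\infty\le\theta^{-2k}$ and $\|g_\alpha\|_1\le\pi^d\theta^{-2k-d}$.

Since $|\sin\zeta/\zeta|\ge\frac12$ for $|\zeta|\le\frac32$, Cauchy's estimates give $[t^\alpha/W]_{2k}\le C^k$. The measure $Wh$ is non-negative off $T$, so Lemma 6(a) applied to it yields
$$M(h)\le C^kM(Wh)=C^k\max_{|\alpha|\le2k}\Big|\int g_\alpha\,\mathrm dh\Big|. \tag{8}$$

As $\hat\phi(0)\ne0$, Wiener's local inversion lemma provides $w\in L^1$ and $\omega_0>0$ with $\hat w\hat\phi=1$ on $[-\omega_0,\omega_0]^d$. Take $\theta=\min\{1,\omega_0/((2k+2)\sigma)\}$ and $w_\sigma=\sigma^{-2d}w(\cdot/\sigma)$. Then $g_\alpha=g_\alpha*w_\sigma*\phi_\sigma$, and so
$$\Big|\int g_\alpha\,\mathrm dh\Big|=\Big|\int(g_\alpha*w_\sigma)f_h\,\mathrm ds\Big|\le C\sigma^{-d}\theta^{-2k-d}\|f_h\|_\infty .$$
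Together with (8), this proves the lemma. ∎

### 4.2. Proof of Theorem 2

Expand $t\mapsto\phi_\sigma(t-s)$ in tensor Chebyshev polynomials on $I$. Write it as $p_s+r_s$, where $p_s$ collects the terms of degree less than $N$ in each variable.

The function is bounded, uniformly in $s$, on the product of Bernstein ellipses with parameter $e^{2c\sigma}$. Its coefficient of index $\nu$ is therefore at most $Ce^{-2c\sigma|\nu|}$. Hence $|r_s|\le C\sigma^{-d}e^{-c\sigma N}$ on the ellipses with parameter $e^{c\sigma}$. These contain a polydisc of radius comparable to $\sigma^2$ about each point of $I$, so
$$E_N:=\sup_s\,[r_s]_{2k}\le(C/\sigma)^{4k+d}e^{-c\sigma N}. \tag{9}$$

The polynomials $p_s$, $s\in\mathbb R^d$, form a bounded set spanning a space of dimension $m\le N^d$. Choose $s_1,\dots,s_m$ so that $|\det(p_{s_1},\dots,p_{s_m})|$ is at least half its supremum. This choice does not involve $T$. By Cramer's rule, $p_s=\sum_j\ell_j(s)p_{s_j}$ with $|\ell_j(s)|\le2$. Therefore
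$$f_h(s)-\sum_j\ell_j(s)f_h(s_j)=\int\Big(r_s-\sum_j\ell_j(s)r_{s_j}\Big)\mathrm dh .$$
Lemmas 6(a) and 7 give
$$M(h)\le2\Gamma_0\sum_j|f_h(s_j)|+3N^dC^k\Gamma_0E_N\,M(h). \tag{10}$$

Take $N=\lceil A\Lambda/\sigma\rceil$. By (9), the coefficient of $M(h)$ on the right is at most $A^de^{(C-cA)\Lambda}$, which is below $\frac12$ for a large constant $A$. For $h=\hat x-x$ we get $M(h)\le8\sqrt m\,\Gamma_0\delta$. Since $\sqrt m\le C^k\sigma^{-d}$, Lemma 6(b) gives (4) and (5).

*Part (i).* For large $N$, use ellipses with parameters $N^{1/b}$ and $6$ instead. This gives $E_N\le C_\sigma^NN^{-N/b}$. The last term of (10) is then absorbed with $N=A_\sigma k$, for a large integer $A_\sigma$. Use the smaller of the two sample sets.

*Part (ii).* By Cauchy's estimates and Lemmas 6(a) and 7, for complex $s$ with $|\operatorname{Im}s|\le\rho\sigma/2$,
$$|f_h(s)|\le(C/\sigma)^{2k}M(h)\le e^{C\Lambda}\|f_h\|_\infty .$$
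The three lines theorem, applied in each real direction, gives $|f_h(s)|\le C\|f_h\|_\infty$ for $|\operatorname{Im}s|\le c\sigma/\Lambda$. Hence $\|\nabla f_h\|_\infty\le C(\Lambda/\sigma)\|f_h\|_\infty$.

The window is integrable and Lipschitz, so it tends to zero at infinity. By Montel's theorem, so do its derivatives. Choose $L_0$ so that
$$C^k\Gamma_0\,[\phi_\sigma(\cdot-s)]_{2k}\le\tfrac12\qquad\text{for } s\notin[-L_0,L_0]^d.$$
For the Gaussian the left side is at most $\exp(C\Lambda-\operatorname{dist}(s,I)^2/(2\sigma^2))$, which gives the stated $L_0$.

Outside the cube, the two lemmas show $|f_h|\le\frac12\|f_h\|_\infty$. The supremum is thus attained inside it, and the gradient bound gives $\|f_h\|_\infty\le2\max_S|f_h|\le4\delta$. Lemmas 7 and 6(b) finish the proof. ∎

### 4.3. Proof of Theorem 4

Put $\Lambda'=k\log2k$ and take $\theta$ as in Lemma 7. If $\hat\phi\ge ce^{-C|\omega|}$, put $\Lambda'=k$ and $\theta=1$ instead. In both cases $\|g_\alpha\|_2\le e^{C\Lambda'}$, and $\hat\phi\ge e^{-C\Lambda'}$ on the spectrum of $g_\alpha$. By (8), Plancherel's theorem, $\hat\phi\ge0$ and Lemma 6(a),
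$$M(h)^2\le e^{C\Lambda'}\int\hat\phi\,|\hat h|^2=(2\pi)^de^{C\Lambda'}\int f_h\,\mathrm dh\le e^{C\Lambda'}[f_h]_{2k}\,M(h).$$

On a fixed tube we have $|f_h|\le C^kM(h)$. Apply the two-constants theorem one variable at a time, and then Cauchy's estimates. For some $\vartheta\in(0,1)$ depending only on $\rho$ and $d$, this gives
$$[f_h]_{2k}\le C^k\big(\sup_I|f_h|\big)^\vartheta M(h)^{1-\vartheta}.$$
Consequently
$$M(h)\le e^{C\Lambda'}\sup_I|f_h| . \tag{11}$$

Let $2\le N\le n$. Each point of $I$ lies in a box of side at most $N/n$ spanned by $N$ consecutive grid points per axis. The Lebesgue constant of $N$ equispaced nodes is at most $2^N$. Interpolating one variable at a time, we obtain
$$\sup_I|f_h|\le2^{dN}\max_S|f_h|+d\,2^{dN}\Big(\frac Nn\Big)^N\max_l\sup_I\frac{|\partial_l^Nf_h|}{N!}. \tag{12}$$

By Cauchy's estimates the last factor is at most $C^{k+N}M(h)$. Take $N=\lceil\Lambda'\rceil+1$ and $n\ge AN$, with $A$ a large constant. After substitution in (11), the second term of (12) contributes at most $M(h)/2$.

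For entire $\phi$, Cauchy's estimates on radius $N^{1/b}$ bound the last factor by $C^{k+N}N^{-N/b}M(h)$. The same absorption then works with $N=Ak$ and any $n\ge N$.

In every case $M(\hat x-x)\le e^{C\Lambda'}\delta$, and Lemma 6(b) applies. ∎

### 4.4. Proof of Proposition 3

Either hypothesis provides $t_*\in T_\epsilon^C$ with $P_T(t_*)\le4^k\Pi_\epsilon(T)$. In the first case, move by $\epsilon$ from the minimizing source in Definition 1 towards a neighbour. In the second, move by $\epsilon$ outward from an end of the cluster, on a side where $I$ has room.

Give each $t_i$ a nearby partner $t_i'$ on the side away from $t_*$. Let $h$ be the divided difference functional on these $2k+1$ nodes, scaled to have weight $1$ at $t_*$. Its weights alternate in sign, so $h=\hat x-x$ with $x,\hat x\ge0$ and $\operatorname{supp}x=T$. The mean value theorem for divided differences and Bernstein's inequality give
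$$\|f_h\|_\infty\le\frac{C^k\sigma^{-2k}}{(2k)!}\prod_i|t_*-t_i|\,|t_*-t_i'| .$$
With $\delta=\sqrt m\,\|f_h\|_\infty$, the measure $\hat x$ is feasible for the exact samples of $x$. So (5) gives $1\le F\delta$. Let $t_i'\to t_i$. ∎

## 5. PROOF OF THE LOWER BOUND

We add to the Gaussian a random oscillation with frequency about $R\asymp k\log k$ and amplitude $e^{-R}$. At this precision, combinations of Gaussians look like polynomials of degree $k/4$. Lemma 8 shows that such a polynomial plus an oscillation cannot be non-negative with $k$ suitably spaced zeros unless the oscillation is negligible. Lemma 9 shows that fewer than $cR$ translates cannot make it negligible.

In this section $d=\sigma=1$, constants are absolute, and $k$ is a sufficiently large multiple of $8$. Put
$$R=\tfrac1{40}k\log k,\qquad n=k/4,\qquad \ell=\pi k/R,\qquad T=\{\pi j/R:0\le j<k\}\subset[0,\ell].$$
Note that $\ell\to0$ and $C^k=e^{o(R)}$ as $k\to\infty$.

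### 5.1. Non-negativity suppresses oscillation

**Lemma 8.** *There are absolute constants $\eta,\kappa,r\in(0,\frac14)$ such that the following holds for large $k$. Let $p$ be a real polynomial of degree at most $n$. Let $A$ be entire of exponential type at most $\eta R$, with $|A(t)|\le(1+t^2)^{n/2}$ on $\mathbb R$, and put $u(t)=\operatorname{Re}(e^{iRt}A(t))$. If $p+u\ge-\tau$ on $I$ and $p+u\le\tau$ on $T$, then*
$$\max_{|t|\le r}|u(t)|\le e^R\tau+e^{-\kappa R}.$$

*Proof.* The function
$$\Theta(t)=\frac{6(t-\sin t)}{t^3}=3\int_0^1(1-\omega)^2\cos\omega t\,\mathrm d\omega$$
has exponential type $1$. On $\mathbb R$ it satisfies $1-t^2/20\le\Theta(t)\le1$ and $\Theta(t)\asymp(1+t^2)^{-1}$. Define $\lambda>0$ by $e^{-4\lambda}=\sup_{|t|\ge1/2}\Theta(t)$, and choose $r<\frac14$ so that $\Theta\ge e^{-\lambda}$ on $[-r,r]$. For $\eta\le\frac1{20}$, to be fixed below, set $\kappa=\lambda\eta$ and
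$$V(t)=\Theta(\eta Rt/k)^{n/2},\qquad \chi=\Theta^{\lfloor\eta R\rfloor},\qquad \tilde A=\chi VA .$$
Both $\tilde A$ and $\chi Vp$ have type at most $3\eta R$ and are bounded on $\mathbb R$. For large $k$ we have $V|A|\le C^k$, so $|\tilde A|\le e^{-3\kappa R}$ off $I$. Put
$$X=\sup_{\mathbb R}V|p|,\qquad H=\sup_{\mathbb R}|\tilde A|,\qquad Q=X+\tau+e^{-3\kappa R}.$$

*The polynomial bounds the oscillation.* The lower bound on $p+u$, together with the estimate off $I$, gives $\operatorname{Re}(e^{iRt}\tilde A(t))\ge-Q$ on all of $\mathbb R$. Given $t_0$, choose $t$ within $\pi/R$ of it such that $e^{iRt}\tilde A(t_0)=-|\tilde A(t_0)|$. Bernstein's inequality $|\tilde A'|\le3\eta RH$ gives $|\tilde A(t_0)|\le Q+3\pi\eta H$. Hence $H\le2Q$.

*The zeros bound the polynomial.* The real functions $g_\pm=\chi Vp\pm\operatorname{Re}\tilde A$ extend to entire functions of type at most $3\eta R$, and they are bounded by $3Q$ on $\mathbb R$. At the point $\pi j/R$ of $T$, the value of $\chi V(p+u)$ is $g_+$ for even $j$ and $g_-$ for odd $j$. So each of $|g_\pm|$ is at most $\tau$ at $k/2$ nodes with spacing $2\pi/R$.

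The Lebesgue function of either set of nodes is at most $k^{k/2-1}/(k/2-1)!\le C^k$ on $[0,\ell]$. Lagrange interpolation and Bernstein's inequality therefore give, on that interval,
$$|g_\pm|\le C^k\tau+3Q\,\frac{(3\eta R\ell)^{k/2}}{(k/2)!}\le C^k(\tau+\eta^{k/2}Q).$$
Since $\chi Vp=(g_++g_-)/2$ and $\chi V\ge2^{-k}$ on $[0,\ell]$, a bound of the same form holds there for $|p|$.

Chebyshev's growth inequality gives $|p(t)|\le(2+4|t|/\ell)^n\max_{[0,\ell]}|p|$ on $\mathbb R$, while $V(t)\le C^n(1+\eta|t|/\ell)^{-n}$. It follows that
$$X\le C^k\eta^{-k/4}(\tau+\eta^{k/2}Q),$$
with $C$ independent of $\eta$. Fix $\eta$ so that $C\eta^{1/4}\le\frac12$. Absorbing $X$ gives $H\le2Q\le e^{o(R)}(\tau+e^{-3\kappa R})$.

Finally, on $[-r,r]$ we have $\chi\ge e^{-\kappa R}$ and $V\ge(ck/R)^n=e^{-o(R)}$. The claim follows from $|u|\le H/(\chi V)$. ∎

### 5.2. An oscillation that few translates cannot cancel

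We use three published results.

- **Nazarov [14].** Let $B(\omega)=\sum_{j=1}^mc_je^{-is_j\omega}$ with real $s_j$, and let $E$ be a subset of positive measure of an interval $J$. Then $\sup_J|B|\le(C|J|/|E|)^{m-1}\sup_E|B|$.
- **Ingham [15].** If real frequencies $\omega$ are at least $3\pi/(2r)$ apart, then $\|\sum a_\omega e^{i\omega t}\|_{L^2(-r,r)}\ge c_r\|a\|_2$.
- **Warren [16], in the form given in [17].** Any $Z\ge v$ real polynomials of degree at most $g$ in $v$ variables realize at most $(8egZ/v)^v$ sign vectors in $\{-,0,+\}^Z$.

Set
$$\beta=\kappa/10,\qquad L=e^{2\beta R},\qquad D=e^{3\beta R},\qquad \nu=e^{-4\beta R},$$
$$\Omega=[(1-\eta)R,(1+\eta)R],\qquad \mathcal G=\Omega\cap\nu\mathbb Z,\qquad m=\lfloor\gamma R\rfloor .$$
Then $|\mathcal G|\le e^{5\beta R}$. The absolute constant $\gamma\in(0,\frac12)$ is taken so small that each factor $C^m$ below is at most $e^{\beta R/4}$. One further smallness condition appears in Lemma 9.

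Let $\mathcal E$ be the set of sums $B(\omega)=\sum_{j=1}^mc_je^{-is_j\omega}$ with real $c_j$ and $s_j\in[-D,D]$. Write $\|B\|_\Omega=\max_\Omega|B|$. For $B\in\mathcal E$, and also for differences of two such sums,
$$|B(\zeta)|\le C^m(1+|\zeta|/R)^{2m}e^{D|\operatorname{Im}\zeta|}\,\|B\|_\Omega\qquad(\zeta\in\mathbb C). \tag{13}$$
On the real line this is Nazarov's inequality, and for $B\in\mathcal E$ it holds there with exponent $m$ in place of $2m$. It extends to each half-plane by the Phragmén–Lindelöf principle, applied to the bounded functions $B(\zeta)e^{\pm iD\zeta}(\zeta\pm iR)^{-2m}$. Cauchy's estimate on radius $1/D$ then gives
$$\nu\,\|B'\|_\Omega\le e^{-3\beta R/4}\|B\|_\Omega . \tag{14}$$

For $\omega\in\Omega\cup\{0\}$, define $G_\omega(\zeta)=e^{-\zeta^2/L^2}B(\omega+2i\zeta/L^2)$. By (13) and the Schwarz lemma,
$$|G_\omega(\zeta)|\le e^{\beta R/4}\|B\|_\Omega\quad(|\zeta|\le e^{\beta R}),\qquad |G_\omega(t)-B(\omega)|\le e^{-3\beta R/4}\|B\|_\Omega\quad(t\in I). \tag{15}$$

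For $\xi\in[0,1]^{\mathcal G}$, put
$$\psi(t)=e^{-t^2/L^2}\Big(1+\frac1{|\mathcal G|}\sum_{\omega\in\mathcal G}\xi_\omega\cos\omega t\Big),\qquad u_B(t)=\frac1{|\mathcal G|}\operatorname{Re}\sum_{\omega\in\mathcal G}\xi_\omega e^{i\omega t}G_\omega(t).$$
If $c_j=b_je^{-s_j^2/L^2}$, then expanding the square in the exponent shows that
$$\sum_jb_j\psi(t-s_j)=G_0(t)+u_B(t). \tag{16}$$

**Lemma 9.** *For large $k$ there is $\xi\in[0,1]^{\mathcal G}$ such that every $B\in\mathcal E$ satisfies*
$$\max_{|t|\le r}|u_B(t)|\ge e^{-7\beta R}\|B\|_\Omega .$$

*Proof.* Draw the $\xi_\omega$ independently and uniformly from $[0,1]$.

*A single sum.* Fix $B$ with $\|B\|_\Omega=1$. By Nazarov's inequality, $|B|\ge e^{-\beta R/4}$ on at least half of $\Omega$. That set contains $N$ points at mutual distance at least $2\pi/r$, where $cR\le N\le R$. Move each to a nearest point of $\mathcal G$, and call the resulting set $\mathcal G'$. Its points are at least $3\pi/(2r)$ apart, and by (14) we have $|B|\ge\frac12e^{-\beta R/4}$ on it.

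Apply Ingham's inequality to the frequencies $\pm\mathcal G'$ and use (15). For every real vector $v$,
$$\max_{|t|\le r}\Big|\operatorname{Re}\sum_{\omega\in\mathcal G'}v_\omega e^{i\omega t}G_\omega(t)\Big|\ge\big(ce^{-\beta R/4}-\sqrt N e^{-3\beta R/4}\big)\|v\|_2\ge e^{-\beta R/2}\|v\|_2 .$$
Condition on the $\xi_\omega$ with $\omega\notin\mathcal G'$. The values of the remaining $N$ coordinates for which $\max_{|t|\le r}|u_B|\le2e^{-7\beta R}$ then form a set of diameter at most $4|\mathcal G|e^{\beta R/2-7\beta R}\le e^{-\beta R}$. Hence
$$\mathbb P\Big(\max_{|t|\le r}|u_B|\le2e^{-7\beta R}\Big)\le e^{-\beta RN}\le e^{-c\beta R^2}. \tag{17}$$

*All sums.* For $\omega\in\mathcal G$, the real and imaginary parts of $B(\omega)$ are polynomials of degree at most $e^R$ in the $3m$ variables $c_j$, $\cos\nu s_j$, $\sin\nu s_j$. Subtract from each of them every multiple of $e^{-R}$ in $[-1,1]$. This produces at most $e^{2R}$ polynomials. By Warren's bound, their sign vectors divide $\{B\in\mathcal E:\|B\|_\Omega=1\}$ into at most $e^{10mR}$ classes.

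Two sums $B_1,B_2$ in the same class differ by at most $2e^{-R}$ on $\mathcal G$. Applying (14) and (15) to their difference gives $\|B_1-B_2\|_\Omega\le4e^{-R}$, and then $|u_{B_1}-u_{B_2}|\le e^{-7\beta R}$ on $I$.

Choose one representative of each class, and take $\gamma<c\beta/20$ with $c$ from (17). By a union bound, some $\xi$ avoids the event in (17) for all representatives. This $\xi$ proves the lemma. ∎

### 5.3. Proof of Theorem 5

For a rapidly increasing sequence $k_1<k_2<\cdots$, let $R_i$ and $\psi_i$ be given by Lemma 9, and define
$$\phi(t)=e^{-t^2}+\sum_{i\ge1}e^{-R_i}\psi_i(t).$$
Each $\psi_i$ is even and non-negative, with non-negative Fourier transform. Its $L^1$ norm and its supremum on $|\operatorname{Im}\zeta|\le\frac14$ are at most $e^{R_i/2}$. So $\phi$ satisfies Conditions 1 and has the stated positivity. It is as close to the Gaussian as we wish when $k_1$ is large.

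Fix $k=k_i$ and write $\phi=\phi_-+e^{-R}\psi+\phi_+$, where $\phi_-$ contains the Gaussian and the earlier terms. We will need $k$ to be large in terms of $\phi_-$, and $\sum_{i'>i}e^{-R_{i'}/2}$ to be small in terms of $k$. Both are arranged by choosing the sequence recursively.

*Step 1: an inequality for dual polynomials.* Let $q(t)=\sum_jb_j\phi(t-s_j)$, with real $b_j$ and at most $m$ distinct points $s_j\in[-D,D]$. We claim that
$$q(\tfrac12)\le e^{5R}\tau(q),\qquad\text{where}\quad \tau(q)=\max\Big\{\max_I(-q),\ \max_Tq\Big\}. \tag{18}$$
Form $B$ as in (16). If $B=0$ then $q=0$, so by homogeneity assume $\|B\|_\Omega=1$. For a Schwartz function $Y$, Fourier inversion and Nazarov's inequality give
$$\Big|\sum_jc_jY(s_j)\Big|\le C^m\int|\hat Y(\omega)|\,(1+|\omega|/R)^m\,\mathrm d\omega . \tag{19}$$

For the earlier terms, let $|\zeta|\le\sqrt k$ and take $Y(s)=\phi_-(\zeta-s)e^{s^2/L^2}$. The function $\phi_-$ is a fixed finite combination of functions $e^{-at^2}\cos\omega t$ with $a>0$. For large $k$, the integrals of $|Y|$ over the lines $\operatorname{Im}s=\pm1$ are therefore at most $e^{Kk}$, where $K$ depends only on $\phi_-$. Shifting the contour gives $|\hat Y(\omega)|\le e^{Kk-|\omega|}$. Since $m\le R/2$ and $Kk=o(R)$, (19) yields
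$$\Big|\sum_jb_j\phi_-(\zeta-s_j)\Big|\le e^R\qquad(|\zeta|\le\sqrt k). \tag{20}$$

For the later terms, let $t\in I$. Take $Y(s)$ to be $\phi_+(t-s)e^{s^2/L^2}$ times a fixed smooth cutoff equal to $1$ on $[-D,D]$. Integrating by parts $m+2$ times in (19) bounds $|\sum_jb_j\phi_+(t-s_j)|$ by $K_k\|\phi_+\|_{C^{m+2}}$, where $K_k$ depends only on $k$. By Cauchy's estimates in the strip, we can choose the later $k_{i'}$ so large that
$$\Big|\sum_jb_j\phi_+(t-s_j)\Big|\le e^{-4R}\quad(t\in I),\qquad \|\phi_+\|_\infty\le\exp(-e^{2\beta R}). \tag{21}$$

A holomorphic function bounded by $2e^R$ on $|\zeta|\le\sqrt k$ differs on $I$ from its Taylor polynomial of degree $n$ by at most $e^Rk^{-n/2}=e^{-4R}$. By (15) and (20), this applies to
$$\sum_jb_j\phi_-(\cdot-s_j)+e^{-R}G_0,$$
whose Taylor polynomial we call $p$. It also applies to each $G_\omega$, whose Taylor polynomial we call $\tilde G_\omega$. Put
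$$A(t)=\frac1{|\mathcal G|}\sum_{\omega\in\mathcal G}\xi_\omega e^{i(\omega-R)t}\tilde G_\omega(t),\qquad u(t)=\operatorname{Re}(e^{iRt}A(t)).$$
Then $p$ is real, $A$ has type at most $\eta R$, and (15) gives $|A(t)|\le e^{\beta R}(1+t^2)^{n/2}$ on $\mathbb R$. By (16) and (21), on $I$ we have
$$|q-p-e^{-R}u|\le3e^{-4R},\qquad |u-u_B|\le e^{-4R}.$$

Apply Lemma 8 to $e^{(1-\beta)R}p$ and $e^{-\beta R}A$, with $\tau=e^R(\tau(q)+3e^{-4R})$. Comparing with Lemma 9 gives
$$e^{-8\beta R}-e^{-4R}\le e^{2R}\big(\tau(q)+3e^{-4R}\big)+e^{-10\beta R}.$$
Thus $\tau(q)\ge e^{-3R}$. On the other hand, $|q|\le e^{2R}$ on $I$ by (15), (16), (20) and (21). This proves (18).

*Step 2: the two measures.* Let $|S|\le m$, and let $\Phi_0(t)$ be the vector of the values $\phi(t-s)$ for $s\in S\cap[-D,D]$. The convex hull of $-\Phi_0(I)\cup\Phi_0(T)$ is compact, and its support function at $(b_j)$ is $\tau(q)$. By (18) it contains $e^{-5R}\Phi_0(\frac12)$. So there are measures $x'\ge0$ on $T$ and $z'\ge0$ on $I$, of combined mass at most $e^{5R}$, with
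$$\Phi_0(\tfrac12)+\int\Phi_0\,\mathrm dz'=\int\Phi_0\,\mathrm dx' .$$
If $S\cap[-D,D]$ is empty, take $x'=z'=0$. Put
$$x=x'+\sum_{t\in T}\delta_t,\qquad \hat x=z'+\delta_{1/2}+\sum_{t\in T}\delta_t .$$
Then $x$ has exactly $k$ atoms, $\hat x(T^C_{1/4})\ge1$, and the two measures have identical samples in $[-D,D]\supset[-e^k,e^k]$.

For $|s|>D$ and $t\in I$, the Gaussian envelopes and (21) give
$$\phi(t-s)\le2e^{-D^2/(4L^2)}+\|\phi_+\|_\infty\le\exp(-e^{\beta R}).$$
The full sample vectors therefore differ in norm by at most
$$\sqrt m\,(e^{5R}+1)\exp(-e^{\beta R})\le\exp(-e^k).$$
This proves the theorem with $c=\gamma/40$. ∎
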